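\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ida}{\mathfrak{a}}
\newcommand{\idm}{\mathfrak{m}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SAGE}{\mathrm{SAGE}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Logarithmic and Square-Root Levels in the Positivstellensatz\\ for Conditional SAGE Signomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

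\begin{document}
\maketitle

\begin{abstract}
A signomial that is positive on a compact convex set $\X$ acquires a Conditional SAGE certificate after multiplication by some power $w^p$ of the sum of its exponentials. We study how the level $p$ grows as the minimum $\delta$ of the signomial is lowered to zero. For arbitrary real exponents and an arbitrary compact convex set, $p=O(\log(1/\delta))$ suffices when the minimizers satisfy a second-order condition. On a polytope, almost every signomial satisfies it. Under mild assumptions the condition is also necessary, and without it $p$ is at least a power of $1/\delta$. For interior minimizers, however degenerate, $p=O(\delta^{-1/2})$ suffices for rational exponents and $p=O(\delta^{-2/3})$ for real exponents. Neither the logarithm nor the two powers can be improved. In particular, rationality of the exponents affects the size of the certificate, although it does not affect its existence.
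\end{abstract}

\section{Introduction}
A \textit{signomial} is a finite sum $f(x)=\sum_{j=1}^{\ell}c_j\exp(a_j\cdot x)$ with real coefficients and real exponent vectors. Signomials model power laws in engineering design, and in logarithmic coordinates they include all polynomials on the positive orthant. Deciding whether a signomial is nonnegative on a convex set $\X$ is hard in general, but it is a convex problem when at most one coefficient is negative. Writing $f$ as a sum of nonnegative signomials of this kind gives the SAGE certificate of Chandrasekaran and Shah \cite{CS} for $\X=\R^n$, and the Conditional SAGE certificate of Murray, Chandrasekaran and Wierman \cite{MCW} in general.

Not every positive signomial has such a decomposition. One therefore tests $w^pf$, where $w(x)=\sum_j\exp(a_j\cdot x)$, and obtains a \textit{hierarchy} indexed by the level $p$. Wang, Jaini, Yu and Poupart \cite{WJYP} proved that the hierarchy is complete on compact convex sets for rational exponents, and they asked for an estimate of $p$.

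The level governs the size of the convex program to be solved, so its dependence on the minimum $\delta$ of $f$ determines the cost of accurate lower bounds. By analogy with P\'olya's theorem one expects $p$ to be of order $1/\delta$, and Section~\ref{sec:toy} gives an instance that needs such a level. This article shows that the level is often exponentially smaller, and characterizes when this happens. It also shows that a level of order $1/\delta$ can only be caused by minimizers on the boundary of $\X$.

\section{Related Work and Contribution}
The closest earlier results are the completeness theorem of \cite{WJYP} and its extension by Dressler and Murray \cite{DM} to real exponents and additional signomial constraints. Both reduce to a polynomial Positivstellensatz of Dickinson and Povh, and neither bounds $p$.

More is known for polynomials. Powers and Reznick \cite{PR} gave a bound of order $1/\delta$ in P\'olya's theorem. Heijmans-Kuryatnikova, Vera and Zuluaga \cite{HVZ} obtained degree bounds of order $\delta^{-2L}$, with $L\ge1$ a {\L}ojasiewicz exponent, for certificates of Handelman type on semialgebraic sets. Taveira Blomenhofer et al.\ \cite{TB} determined the worst-case degree in Schm\"udgen's theorem. Under second-order optimality conditions, sum-of-squares hierarchies converge finitely by a theorem of Nie \cite{Nie}, and Bach and Rudi \cite{BR} proved explicit exponential rates on the torus and the cube. These arguments use squares of general polynomials, which a SAGE certificate does not contain. Indeed, SAGE signomials have convex zero sets (see \cite[Section~3]{MRTV} for $\X=\R^n$), so two isolated minimizers already rule out finite convergence.

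Our contribution concerns the hierarchy of \cite{WJYP}, with its multiplier unchanged. First, we prove exponential convergence under a second-order condition that does not refer to any description of $\X$. We also prove a converse, and an exponential lower bound on an open set of instances. Second, for interior minimizers we prove the rate $p^{-2}$ for rational exponents and $p^{-3/2}$ for real exponents, and show that both powers are optimal.

The proofs work in the dual cone of \cite{MCW} and borrow several ideas. Sampling without replacement underlies the finite de Finetti theorem of Diaconis and Freedman \cite{DF}, and was used for optimization on the simplex in \cite{dKLS}. Conditioning a pseudo-distribution to make it concentrate is a standard rounding device \cite{BRS}. Functionals on an ideal with $\lambda(rs)=r(z)\lambda(s)$ come from the method of pure states of Handelman \cite{Han} and of Burgdorf, Scheiderer and Schweighofer \cite{BSS}. The gain from $p^{-1}$ to $p^{-2}$ is modeled on the Fefferman--Phong inequality \cite{FP}, although that theorem is not used.

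\section{Background and Notations}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $[\ell]=\{1,\dots,\ell\}$ and $t_+=\max(t,0)$. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and never depend on the level.

Throughout, $\X\subset\R^n$ is nonempty, compact and convex, $a_1,\dots,a_\ell\in\R^n$ are distinct, $\cv=(c_1,\dots,c_\ell)$, and
\[
f(x)=\sum_{j=1}^\ell c_je^{a_j\cdot x},\qquad w(x)=\sum_{j=1}^\ell e^{a_j\cdot x},\qquad f^*=\min_{x\in\X}f(x).
\]
A \textit{minimizer} is a point of $\X$ where $f=f^*$. As in the relaxation of \cite{WJYP}, we take $a_1=0$, possibly with $c_1=0$. We also assume that the $a_j$ span $\R^n$; otherwise one replaces $\X$ by its projection onto their span. Let $E_p$ be the set of all sums $a_{j_1}+\dots+a_{j_p}$, and note that $E_p\subset E_{p+1}$.

\subsection{SAGE}
\begin{definition}[Conditional AGE and SAGE Signomials]
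A signomial is \textit{AGE} if it is nonnegative on $\X$ and has at most one negative coefficient. For a finite set $E\subset\R^n$, the cone $\SAGE(E,\X)$ consists of all sums of AGE signomials with exponents in $E$.
\end{definition}

\subsubsection{SAGE Hierarchy and Relaxation}
The lower bound at level $p$ and its error are
\[
f^{(p)}=\sup\{\lambda: w^p(f-\lambda)\in\SAGE(E_{p+1},\X)\},\qquad \eps_p=f^*-f^{(p)}\ge0 .
\]
Multiplication by $w$ preserves sums of AGE signomials, so $\eps_p$ is nonincreasing. It is unchanged when a constant is added to $f$. For $\delta>0$, let $p(\delta)$ be the least $p$ such that $w^p(f-f^*+\delta)\in\SAGE(E_{p+1},\X)$. Then
\begin{equation}\label{eq:level}
\eps_p<\delta\ \Longrightarrow\ p(\delta)\le p\ \Longrightarrow\ \eps_p\le\delta .
\end{equation}

\subsubsection{The Dual Relaxation}
\begin{definition}[Admissible Functions]
A positive function $F$ is \textit{admissible on} $B\subset\R^n$ if for each $\beta\in B$ there is $z_\beta\in\X$ with
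\[
F(\gamma)\ge F(\beta)\,e^{(\gamma-\beta)\cdot z_\beta}\qquad\text{for all }\gamma\in B .
\]
When $B=\R^n$ we simply call $F$ admissible.
\end{definition}

Thus $F$ is admissible when $\log F$ is convex and has a subgradient in $\X$ at every point. In that case $\log F$ is Lipschitz, with a constant depending only on $\X$. Define
\[
\Lambda_F\Big(\sum_\gamma r_\gamma e^{\gamma\cdot x}\Big)=\sum_\gamma r_\gamma F(\gamma),\qquad L_{F,p}(r)=\frac{\Lambda_F(w^pr)}{\Lambda_F(w^p)} .
\]
The next theorem restates the known description of the dual cone \cite{MCW}. We include a proof.

\begin{theorem}\label{thm:dual}
If $F$ is admissible on $B$, then $\Lambda_F(s)\ge0$ for every AGE signomial $s$ with exponents in $B$. Hence $f^{(p)}\le L_{F,p}(f)$ if $B\supset E_{p+1}$. Moreover, $f^{(p)}$ is the infimum of $L_{F,p}(f)$ over all smooth admissible $F$.
\end{theorem}

\begin{proof}
If only the coefficient of $s$ at $\beta$ may be negative, then $\Lambda_F(s)\ge F(\beta)e^{-\beta\cdot z_\beta}s(z_\beta)\ge0$. This gives the first two claims.

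Let $E=E_{p+1}$ and $\lambda>f^{(p)}$. By separation, some nonzero $v\in\R^E$ is nonnegative on $\SAGE(E,\X)$ and nonpositive on $w^p(f-\lambda)$. For $\beta,\gamma\in E$ the cone contains $e^{\beta\cdot x}$, and it contains $Me^{\beta\cdot x}-e^{\gamma\cdot x}$ for large $M$. Hence all entries of $v$ are positive. Fix $\beta\in E$. The set
\[
\{u\in\R^E:\text{there is }z\in\X\text{ with }u_\gamma\ge e^{(\gamma-\beta)\cdot z}\text{ for all }\gamma\in E\}
\]
is closed, convex and upward closed. If it did not contain $v/v_\beta$, there would be $t_\gamma\ge0$ and $\tau$ with $\sum t_\gamma v_\gamma/v_\beta<\tau\le\sum t_\gamma e^{(\gamma-\beta)\cdot z}$ for all $z\in\X$. Then $v$ would be negative on the AGE signomial $\sum t_\gamma e^{\gamma\cdot x}-\tau e^{\beta\cdot x}$. So the set contains $v/v_\beta$; let $z_\beta$ be a corresponding point of $\X$.

The function $F(\gamma)=\max_{\beta\in E}v_\beta e^{(\gamma-\beta)\cdot z_\beta}$ is admissible and agrees with $v$ on $E$. Therefore $L_{F,p}(f)\le\lambda$. Finally, mollification approximates $\log F$ uniformly by smooth convex functions with gradients in $\X$.
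\end{proof}

\subsubsection{A Toy Example}\label{sec:toy}
Let $\X=[0,1]^2$ and $f=(e^{x_1}-1)(e^{x_2}-1)$, so that $f^*=0$ and $w=(1+e^{x_1})(1+e^{x_2})$. For $p\ge1$ put $t=p^{-1/2}$. The function $F(\beta)=\exp(t\max(\beta_1,\beta_2))$ is admissible, and its mixed difference on $\Z^2$ vanishes off the diagonal. Hence
\begin{align*}
\Lambda_F(w^pf)&=-(e^t-1)\sum_k\binom pk^2e^{tk}\le-t\binom{2p}{p}e^{tp/2},\\
\Lambda_F(w^p)&\le2^{p+1}(1+e^t)^p\le 2e^{1/8}\,4^pe^{tp/2}.
\end{align*}
Since $\binom{2p}p\ge4^p/(2\sqrt p)$, we get $\eps_p\ge1/(5p)$. Any rate faster than $1/p$ therefore needs a hypothesis on the minimizers.

\subsection{Overview of Known Results}
The statement to be sharpened is the following. It is due to \cite{WJYP} for rational exponents and to \cite[Corollary~4.2]{DM} in general.

\begin{theorem}[Conditional SAGE Positivstellensatz]\label{thm:old}
If $f>0$ on $\X$, then $w^pf\in\SAGE(E_{p+1},\X)$ for some $p$.
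\end{theorem}

We do not use Theorem~\ref{thm:old}. Besides the Hilbert basis theorem and Sard's theorem, we use three published facts.
\begin{enumerate}
\item[(F1)] The mean of $m$ draws without replacement from a finite population of zeros and ones differs from the population mean by more than $t$ with probability at most $2e^{-2mt^2}$ \cite[Theorems~1 and~4]{Hoe}.
\item[(F2)] If $\theta$ is a proper convex function and $0$ lies in the relative interior of its domain, then $\theta'(0;v)=\sup\{\xi\cdot v:\xi\in\partial\theta(0)\}$ \cite[Theorem~23.4]{Roc}.
\item[(F3)] A function of $t>0$ that is definable in the real field with restricted analytic functions either vanishes for all small $t$ or is asymptotic to $bt^r$ as $t\to0$, with $b\neq0$ and $r$ rational \cite{vdD}.
\end{enumerate}

\section{The Main Result}
\begin{definition}[Regular Minimizers]\label{def:regular}
Let $z$ be a minimizer and $g=\nabla f(z)$, so that $g\cdot(x-z)\ge0$ on $\X$. Define the linear subspaces
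\[
W=\{\xi\in\R^n:\text{for some }M,\ |\xi\cdot(x-z)|\le M\,g\cdot(x-z)\text{ for all }x\in\X\},\qquad V=W^\perp .
\]
We call $z$ \textit{regular} if $\nabla^2f(z)$ is positive definite on $V$.
\end{definition}

At an interior point, $V=\R^n$. At a smooth boundary point with $g\ne0$, $V$ is the tangent hyperplane. If $\X$ is a polytope, the inequality defining $W$ need only be checked at the vertices. It follows that $V$ is the direction space of the face $\{x\in\X:g\cdot(x-z)=0\}$, and regularity is then a form of Robinson's strong second-order condition \cite{Rob}.

We call $\X$ \textit{analytic} if it is defined by finitely many inequalities between real analytic functions on $\R^n$. Polytopes, ellipsoids and compact feasible sets of geometric programs are examples.

\begin{theorem}\label{thm:main}
Let $f$ have arbitrary real exponents and let $\X$ be compact and convex. The following bounds hold for all $p\ge1$.
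\begin{enumerate}
\item[(a)] If every minimizer is regular, then $\eps_p\le Ce^{-\kappa p}$. Hence $p(\delta)=O(\log(1/\delta))$.
\item[(b)] Suppose that $\X$ is analytic and that $f$ is not constant on any line through a minimizer. If some minimizer is not regular, then $\eps_p\ge\kappa p^{-N}$ for some $N>0$. Hence $p(\delta)=\Omega(\delta^{-1/N})$.
\item[(c)] Let $\rho>0$, and let $f^*_\rho$ be the minimum of $f$ over the points within distance $\rho$ of $\X$. Then
\[
f^{(p)}\ge f^*_\rho-C\|\cv\|_1\,p^{-3/2},\qquad\text{and}\qquad f^{(p)}\ge f^*_\rho-C\|\cv\|_1\,p^{-2}\quad\text{if all }a_j\in\mathbb{Q}^n.
\]
In particular, if all minimizers are interior points of $\X$, then $p(\delta)=O(\delta^{-2/3})$, and $p(\delta)=O(\delta^{-1/2})$ for rational exponents.
\end{enumerate}
The constants depend on the exponents and on $\X$. In (a) and (b) they also depend on $\cv$. In (c) they also depend on $\rho$, but not on $\cv$.
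\end{theorem}

The statements about $p(\delta)$ follow from \eqref{eq:level}. For the last of them, note that $f^*_\rho=f^*$ for small $\rho$ when no minimizer lies on the boundary. Part (c) assumes nothing about the Hessian or about the shape of the set of minimizers. The next theorem shows that the upper bounds are sharp.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Suppose that the set of minimizers is not convex, or that some minimizer is interior and $f<f^*$ somewhere in $\R^n$. Then $\eps_p\ge\kappa e^{-Cp}$.
\item[(b)] Let $\X=[-1,1]$, let the exponents be $0,1,2,3,\theta$ with $\theta>3$, and let
\[
f(x)=e^{\theta x}-\sum_{k=0}^3\binom\theta k(e^x-1)^k .
\]
Then $0$ is the only minimizer. If $\theta=4$, then $\eps_p\ge\kappa p^{-2}$. If $\theta$ is a Liouville number, then for every $\alpha>3/2$ we have $\eps_p\ge p^{-\alpha}$ for infinitely many $p$.
\end{enumerate}
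\end{theorem}

For instance, part (a) of both theorems applies to $(e^x-1)^2(3-e^x)$ on $[-1,1]$, and to all small perturbations of its coefficients. On this open set of instances $p(\delta)=\Theta(\log(1/\delta))$, and the hierarchy never terminates.

\begin{corollary}
Let $\X$ be a polytope. For all $\cv\in\R^\ell$ outside a set of measure zero, $f^{(p)}\to f^*$ exponentially fast.
\end{corollary}

\begin{proof}
Let $\mathcal G$ be a face of positive dimension, with affine hull $A$. For each $x$ the map $\cv\mapsto\nabla f(x)$ is onto $\R^n$. Hence the pairs $(\cv,x)$ for which $x$ is a critical point of $f|_A$ form a manifold of dimension $\ell$. Apply Sard's theorem to its projection on $\cv$: for almost every $\cv$, all critical points of $f|_A$ are nondegenerate. The pairs with $x$ in the affine hull of a given proper face of $\mathcal G$ form a manifold of smaller dimension. So for almost every $\cv$, no critical point of $f|_A$ lies on the relative boundary of $\mathcal G$.

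Take $\cv$ with both properties for all faces. Let $z$ be a minimizer and $\mathcal G=\{x\in\X:g\cdot(x-z)=0\}$. If $\mathcal G$ is a vertex, then $V=\{0\}$. Otherwise $z$ is a critical point of $f|_A$. It is thus nondegenerate and lies in the relative interior of $\mathcal G$, so the Hessian is positive definite on $V$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\section{Proof of the Main Result}
The plan is as follows. By Theorem~\ref{thm:dual}, we must bound $L_{F,p}(f)$ from below. We read $F$ as the law of a random word of length $p$ in the alphabet $[\ell]$. Once the first half of the word is revealed, the letter frequencies of the second half are concentrated, and they point to a location $z\in\X$. It remains to bound $L(f)$ in terms of that concentration. A limiting argument at $z$ gives a bound by a tail probability, which proves (a). A Taylor expansion at $z$ gives a bound by a fourth moment, which proves (c). Part (b) follows from an explicit choice of $F$. So does Theorem~\ref{thm:sharp}, whose proof is in the appendix.

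Let $\Gamma\subset\R^n$ be the additive group generated by the exponents. After a linear change of variables we may assume:
\begin{enumerate}
\item[(i)] $\Gamma$ contains the standard basis $b_1,\dots,b_n$, and hence $\Z^n$.
\item[(ii)] $\Gamma=\Z^n$ if the exponents are rational.
\end{enumerate}
Constants never depend on $F$, on the length of the word, or on the base point $z$ introduced next, except where $z$ is a fixed minimizer or limit point.

\subsection{Admissible Functions to Random Words}\label{sec:words}
Fix an admissible $F$ and $q\ge4$, and write $L=L_{F,q}$. Let $(J_1,\dots,J_q)\in[\ell]^q$ be a random word drawn with probability proportional to $F(S)$, where $S=a_{J_1}+\dots+a_{J_q}$. Let $Y\in\R^\ell$ be its vector of letter frequencies, so that $qY_j$ is the number of occurrences of $j$.

For a base point $z\in\X$, put
\[
e_\gamma(x)=e^{\gamma\cdot(x-z)},\qquad y_j=y_j(z)=\frac{e^{a_j\cdot z}}{w(z)},\qquad \omega=\frac{w}{w(z)}=\sum_jy_je_{a_j},\qquad\Phi(\beta)=F(\beta)e^{-\beta\cdot z}.
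\]
There is $\eta_0>0$ with $y_j(z)\ge2\eta_0$ for all $j$ and $z$. Also $\Phi(\beta+\gamma)\le e^{C|\gamma|}\Phi(\beta)$, which we use freely.

Let $\RR$ be the ring spanned by the $e_\gamma$ with $\gamma\in\Gamma$. It acts on functions $G$ of $\beta\in\R^n$ by translations: $(e_\gamma G)(\beta)=G(\beta+\gamma)$. For a random variable $U$, write
\[
\av{G;U}=\E\Big[U\,\frac{G(S)}{\Phi(S)}\Big],\qquad\av G=\av{G;1}.
\]
Then $L(r)=\av{r\Phi}$ for $r\in\RR$. In particular $|L(r)|$ is bounded independently of $F$ and $q$.

A word has probability $y_{J_1}\cdots y_{J_q}\Phi(S)/(\omega^q\Phi)(0)$. For a function $\varphi$ on $[\ell]$, put $\widehat\varphi=\sum_j\varphi(j)y_je_{a_j}$. Expanding the product gives, for distinct positions $i_1,\dots,i_k$,
\begin{equation}\label{eq:basic}
\av{G;\varphi_1(J_{i_1})\cdots\varphi_k(J_{i_k})}=\frac{(\omega^{q-k}\,\widehat\varphi_1\cdots\widehat\varphi_k\,G)(0)}{(\omega^q\Phi)(0)} .
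\end{equation}
Take $k=1$, let $\varphi_1$ be the indicator of a letter, and average over positions. Since $a_1=0$, we obtain
\begin{equation}\label{eq:swap}
\av{G;Y_j/y_j}=\av{e_{a_j}G;Y_1/y_1}.
\end{equation}

\begin{lemma}\label{lem:round}
There is $z\in\X$ such that $|\bar y-y(z)|\le C\,\E|Y-\bar y|$ for every probability vector $\bar y\in\R^\ell$.
\end{lemma}

\begin{proof}
Take $z=\E z_S$, with $z_\beta$ as in the definition of admissibility. By Jensen's inequality, $L(e_\gamma)\ge\E e^{\gamma\cdot(z_S-z)}\ge1$ for all $\gamma$. Put $\tau=\E|Y-\bar y|$. Applying \eqref{eq:swap} to $G=\Phi$ and to $G=e_{-a_j}\Phi$ gives
\[
y_1\bar y_j=y_j\bar y_1L(e_{a_j})+O(\tau),\qquad y_j\bar y_1=y_1\bar y_jL(e_{-a_j})+O(\tau).
\]
Hence $y_1\bar y_j-y_j\bar y_1=O(\tau)$. Summing over $j$ gives $y_1-\bar y_1=O(\tau)$, and then $\bar y_j-y_j=O(\tau)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $z\in\X$, $0\le G\le B\Phi$, $0<\eta\le\eta_0$ and $\pi=\PP(|Y-y(z)|>\eta)$. For each $\gamma\in\Gamma$,
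\[
|\av{e_\gamma G}-\av G|\le C_\gamma\,(\eta\av G+B\pi).
\]
\end{lemma}

\begin{proof}
The ratios $Y_j/y_j$ are bounded. Outside an event of probability $\pi$ they lie within $\eta/(2\eta_0)\le1/2$ of $1$. As $G\ge0$, equation \eqref{eq:swap} gives
\[
(1+\theta)\av G=(1+\theta')\av{e_{a_j}G}+O(B\pi)\qquad\text{with }|\theta|,|\theta'|\le\eta/(2\eta_0).
\]
This proves the claim for $\gamma=a_j$. Replacing $G$ by $e_{-a_j}G$ proves it for $\gamma=-a_j$. The general case follows by iteration.
\end{proof}

\begin{lemma}\label{lem:split}
Let $p\ge8$ and $q=\lceil p/2\rceil$. Draw the word of length $p$ attached to $F$. Let $S'$ and $Y'$ be the exponent sum and the frequency vector of its first $p-q$ letters, and put $F'=F(S'+\cdot)$. Given those letters, the last $q$ letters form the word attached to the admissible function $F'$, and $L_{F,p}(f)=\E L_{F',q}(f)$. Their frequency vector $Y$ satisfies, unconditionally,
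\[
\PP(|Y-Y'|>t)\le4\ell e^{-\kappa pt^2},\qquad \E|Y-Y'|^4\le Cp^{-2}.
\]
\end{lemma}

\begin{proof}
The conditional law is immediate from the definition. The identity holds because $L_{F,p}(f)$ is the expectation of $\sum_jc_jF(S+a_j)/F(S)$, where $S$ is the sum over the whole word. Given the multiset of all $p$ letters, every ordering is equally likely, so each half is a sample without replacement. If $|Y-Y'|>t$, then in one of the halves some letter frequency differs from its overall value by more than $t/(2\sqrt\ell)$. The tail bound follows from (F1), and integrating it gives the moment bound.
\end{proof}

\subsection{Regular Minimizers to Exponential Convergence}
In this subsection we assume $f^*=0$.

\subsubsection{Positive Functionals at a Minimizer}
Take a minimizer $z$ as base point, with $g,W,V$ as in Definition~\ref{def:regular}. Let $W_+$ be the set of $\xi\in W$ with $\xi\cdot(x-z)\ge0$ on $\X$. Then $g\in W_+$, and each $\xi\in W$ satisfies $Mg\pm\xi\in W_+$ for some $M$. Consider the ideal
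\[
\ida=\{r\in\RR: r(z)=0,\ \nabla r(z)\in W\},
\]
which contains $f$. Let $\ida_+$ be the set of its AGE elements. For $\gamma,\gamma_i\in\Gamma$ and convex weights $t_i$, the AM/GM inequality gives
\begin{equation}\label{eq:amgm}
\sum_it_ie_{\gamma_i}-e_\gamma\in\ida_+\qquad\text{whenever}\qquad\sum_it_i\gamma_i-\gamma\in W_+ .
\end{equation}

\begin{lemma}\label{lem:span}
The ideal $\ida$ is generated by finitely many elements of $\ida_+$.
\end{lemma}

\begin{proof}
The ring $\RR$ is finitely generated, hence Noetherian. So it suffices to show that $\ida_+$ spans $\ida$. Let $r\in\ida$. By \eqref{eq:amgm}, each vector of $W_+$ is the gradient at $z$ of an element of $\ida_+$. As $W_+$ spans $W$, we may assume $\nabla r(z)=0$.

Choose a simplex with vertices in $\Z^n$ that contains the exponents of $r$. Subtract multiples of the signomials \eqref{eq:amgm} in which the $\gamma_i$ are the vertices and $\sum t_i\gamma_i=\gamma$, until only the vertices remain as exponents. The remainder has zero value and zero gradient at $z$. It vanishes because the vertices are affinely independent.
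\end{proof}

\begin{lemma}\label{lem:state}
Let $\lambda$ be a nonzero linear functional on $\ida$ that is nonnegative on $\ida_+$ and satisfies $\lambda(rs)=r(z)\lambda(s)$ for all $r\in\RR$ and $s\in\ida$. If $z$ is regular, then $\lambda(f)>0$.
\end{lemma}

\begin{proof}
Extend $\lambda$ linearly to $\RR$. For $\alpha,\gamma\in\Gamma$ put $\psi(\gamma)=\lambda(e_\gamma-1)$ and
\[
B(\alpha,\gamma)=\lambda\big((e_\alpha-1)(e_\gamma-1)\big)=\psi(\alpha+\gamma)-\psi(\alpha)-\psi(\gamma).
\]
Suppose that $\sum t_i\gamma_i\in W$ with $t_i\in\R$ and $\gamma_i\in\Gamma$. Then $\sum t_i(e_{\gamma_i}-1)\in\ida$, and since $e_\alpha-1$ vanishes at $z$, we get $\sum t_iB(\alpha,\gamma_i)=0$. In particular $B(\alpha,\cdot)$ respects all real linear relations. Expanding both arguments in the basis $b_i$ gives $B(\alpha,\gamma)=\alpha^\top Q\gamma$ for a symmetric matrix $Q$, and $QW=0$. We have $B(\gamma,\gamma)\ge0$ on $\Z^n$, because $(e_\gamma-1)^2\in\ida_+$. Thus $Q$ is positive semidefinite with range in $V$.

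Choose $u\in\R^n$ so that the additive function $\chi(\gamma)=\psi(\gamma)-\frac12\gamma^\top Q\gamma-u\cdot\gamma$ vanishes on $\Z^n$. By \eqref{eq:amgm}, on a simplex with vertices in $\Z^n$ the function $\psi$ is at most its largest value at a vertex. So $\chi$ is bounded above on $\Gamma\cap[0,1]^n$, and by periodicity on all of $\Gamma$. An additive function that is bounded above on a group is zero. Hence $\psi(\gamma)=u\cdot\gamma+\frac12\gamma^\top Q\gamma$, which gives
\[
\lambda(r)=u\cdot\nabla r(z)+\tfrac12\operatorname{tr}\big(Q\nabla^2r(z)\big)\qquad\text{for all }r\in\ida .
\]

Let $\xi\in W_+$ and $k>0$. Write $k\xi=\sum t_i\gamma_i$ as a convex combination of the vertices of a unit lattice cube. By \eqref{eq:amgm} and $Q\xi=0$,
\[
0\le\lambda\Big(\sum t_ie_{\gamma_i}-1\Big)=k\,u\cdot\xi+\tfrac12\sum t_i(\gamma_i-k\xi)^\top Q(\gamma_i-k\xi)=k\,u\cdot\xi+O(1).
\]
Letting $k\to\infty$ gives $u\cdot\xi\ge0$. Hence $u\cdot g\ge0$, and each $\xi\in W$ satisfies $|u\cdot\xi|\le M\,u\cdot g$ for some $M$.

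By regularity, both terms of $\lambda(f)=u\cdot g+\frac12\operatorname{tr}(Q\nabla^2f(z))$ are nonnegative. If both vanished, we would have $u\perp W$ and $Q=0$, so $\lambda$ would vanish on $\ida$.
\end{proof}

\subsubsection{A Bound by a Tail Probability}
\begin{proposition}\label{prop:tail}
Suppose that $f^*=0$ and all minimizers are regular. There is $k\ge1$ such that for all $q\ge4$, all admissible $F$ and all probability vectors $\bar y$,
\[
L_{F,q}(f)\ge-k\,\PP(|Y-\bar y|>1/k).
\]
\end{proposition}

\begin{proof}
Suppose not. For each integer $k\ge1$ choose $q_k,F_k,\bar y^{(k)}$ whose functional $L_k$ and tail probability $\pi_k$ satisfy
\begin{equation}\label{eq:contra}
L_k(f)<-k\pi_k .
\end{equation}
Since $L_k(f)$ is bounded, $\pi_k\to0$, and so $\E|Y-\bar y^{(k)}|\to0$. By Lemma~\ref{lem:round} and compactness, along a subsequence $\bar y^{(k)}\to y(z)$ for some $z\in\X$. Take $z$ as base point.

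If $s\in\RR$ is AGE, then $0\le s\Phi_k\le C_s\Phi_k$, where the first inequality is Theorem~\ref{thm:dual} applied to $e^{\beta\cdot x}s$. Apply Lemma~\ref{lem:shift} to $G=s\Phi_k$ with $\eta=1/k+|\bar y^{(k)}-y(z)|\to0$. For each fixed $r\in\RR$ we obtain
\begin{equation}\label{eq:mult}
L_k(rs)=\big(r(z)+o(1)\big)L_k(s)+O(\pi_k).
\end{equation}
With $s=1$ this gives $L_k(f)\to f(z)$. By \eqref{eq:contra}, $f(z)\le0$, so $z$ is a minimizer.

Let $s_1,\dots,s_N\in\ida_+$ generate $\ida$, and put $\sigma_k=\pi_k+\sum_iL_k(s_i)$. All terms of this sum are nonnegative. Since $f\in\ida$, equation \eqref{eq:mult} gives $|L_k(f)|\le C\sigma_k$ for large $k$. Then \eqref{eq:contra} shows that $\sigma_k>0$ and $\pi_k/\sigma_k\to0$. Along a further subsequence, $L_k(s_i)/\sigma_k\to\lambda_i$ with $\sum_i\lambda_i=1$. By \eqref{eq:mult}, for every $s=\sum r_is_i\in\ida$,
\[
\lambda(s):=\lim_k\frac{L_k(s)}{\sigma_k}=\sum_ir_i(z)\lambda_i .
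\]
This functional satisfies the hypotheses of Lemma~\ref{lem:state}, so $\lambda(f)>0$. That contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $p\ge8$, apply Proposition~\ref{prop:tail} to $F'$ with $\bar y=Y'$, in the notation of Lemma~\ref{lem:split}. This gives
\[
L_{F,p}(f)=\E L_{F',q}(f)\ge-k\,\PP(|Y-Y'|>1/k)\ge-4\ell k\,e^{-\kappa p/k^2}.
\]
Theorem~\ref{thm:dual} completes the proof. Smaller $p$ are covered by the boundedness of $L_{F,p}(f)$.
\end{proof}

\subsection{Interior Minimizers to Polynomial Rates}
Subtracting $f^*_\rho$ from $f$ increases $\|\cv\|_1$ by at most a constant factor. After scaling, we may therefore assume that $\|\cv\|_1\le1$ and that $f\ge0$ within distance $\rho$ of $\X$. Let $F$ be smooth and admissible, let $q\ge4$, and take the point $z$ of Lemma~\ref{lem:round} as base point. Put
\[
D=|Y-y(z)|+q^{-1/2},\qquad h=(\E D^4)^{1/4}\le2 .
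\]
Let $\nu=4$ if $\Gamma=\Z^n$, and $\nu=3$ otherwise. The goal of this subsection is the following bound.

\begin{proposition}\label{prop:moment}
$L_{F,q}(f)\ge-Ch^\nu$.
\end{proposition}

\subsubsection{Summation by Parts}
Let $\idm=\{r\in\RR:r(z)=0\}$, and let $\|r\|$ be the sum of the absolute values of the coefficients of $r$ in the basis $(e_\gamma)$. The next lemma says that each factor from $\idm$ gains a factor $h$.

\begin{lemma}\label{lem:parts}
Let $0\le i\le k\le4$, and let $r\in\idm^k$ have its exponents in a given finite set. There are $C$ and a finite set $\Sigma\subset\Gamma$, depending on that set but not on $r$, such that for every function $G$,
\[
\frac{|(\omega^{q-i}rG)(0)|}{(\omega^q\Phi)(0)}\le C\|r\|\sum_{\gamma\in\Sigma}\av{e_\gamma|G|;D^k}.
\]
For $i=0$ the left side is $|\av{rG}|$. If $|G|\le C\Phi$, the right side is at most $C\|r\|h^k$.
\end{lemma}

\begin{proof}
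Let $\varphi_j=\mathbf 1_{\{j\}}-y_j$ and $d_j=\widehat\varphi_j=y_j(e_{a_j}-\omega)$. The ideal $\idm$ is generated by the elements $e_{a_j}-1=d_j/y_j-d_1/y_1$. In the basis $(e_\gamma)$, neither $\idm$ nor the multiplication depends on $z$. Fix a basis of the space of elements of $\idm^k$ with exponents in the given set, and express it through these generators. This writes $r$ as a bounded number of terms $d_{j_1}\cdots d_{j_k}r'$, where $\|r'\|\le C\|r\|$ and the exponents of $r'$ lie in a fixed finite set.

By \eqref{eq:basic}, such a term contributes $\av{\omega^{k-i}r'G;U}$, where $U$ is the average of $\varphi_{j_1}(J_{i_1})\cdots\varphi_{j_k}(J_{i_k})$ over all tuples of distinct positions. It remains to show that $|U|\le CD^k$.

By inclusion--exclusion, the sum over distinct positions is a fixed integer combination, over the partitions of $[k]$, of the products
\[
\prod_{\text{blocks }B}\ \sum_{m=1}^q\ \prod_{l\in B}\varphi_{j_l}(J_m).
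\]
The factor of a block $\{l\}$ is $q(Y_{j_l}-y_{j_l})$, of size at most $qD$. The factor of a larger block has size at most $q\le(qD)^{|B|}$. There are at least $\kappa q^k$ tuples, so $|U|\le CD^k$.
\end{proof}

\subsubsection{Differences to Derivatives}
We smooth $\Phi$ so that its derivatives become differences. Let $\Delta_i=e_{b_i}-1\in\idm$ and $I_iG(\beta)=\int_0^1G(\beta+tb_i)\,dt$, so that $\partial_iI_i=\Delta_i$. For a multi-index $\alpha$ of order $|\alpha|\le4$, put
\[
K_\alpha=\prod_{i=1}^ne_{-2b_i}I_i^{4-\alpha_i},\qquad K=K_0,\qquad\text{so that}\qquad\partial^\alpha K=\Delta^\alpha K_\alpha .
\]
Each $K_\alpha$ averages over translations by vectors in $[-2,2]^n$. For $|\alpha|\le3$, the averaging measure has density at most $1$. The integer translates of the density of $K$ sum to $1$. Hence
\begin{equation}\label{eq:compare}
K_\alpha G\le\sum_{\gamma\in\Z^n\cap[-4,4]^n}e_\gamma KG\qquad\text{for }G\ge0\text{ and }|\alpha|\le3 .
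\end{equation}

The function $\Phi$ is convex. The measure defining $K$ has independent symmetric coordinates in $[-2,2]$. Using convexity in one coordinate at a time, we get
\begin{equation}\label{eq:sandwich}
0\le K\Phi-\Phi\le s\Phi,\qquad\text{where }s=2^{-n}\sum_{\gamma\in\{-2,2\}^n}e_\gamma-1 .
\end{equation}
Here $s\in\idm^2$, since $e_\gamma+e_{-\gamma}-2=e_{-\gamma}(e_\gamma-1)^2$.

Let $\mu=\av{K\Phi}\in[1,C]$. For a polynomial $P$ define $M(P)=\av{P(\partial)K\Phi}/\mu$. Let $T$ be the Taylor polynomial of degree three of $x\mapsto f(z+x)$.

\begin{lemma}\label{lem:taylor}
We have $|M(x^\alpha)|\le Ch^{|\alpha|}$ for $|\alpha|\le3$, and $|L(f)-\mu M(T)|\le C\big(f(z)h^2+h^\nu\big)$.
\end{lemma}

\begin{proof}
Let $\Psi(t)=\av{K\Phi(\cdot+t)}$. By Lemma~\ref{lem:parts}, $\partial^\alpha\Psi(t)=\av{\Delta^\alpha K_\alpha\Phi(\cdot+t)}=O(h^{|\alpha|})$ for $|\alpha|\le4$ and bounded $t$. This gives the first claim. Write $f=\sum c_j'e_{a_j}$, so that $\partial^\alpha f(z)=\sum c_j'a_j^\alpha$. Taylor's formula for $\Psi$ yields
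\[
\av{fK\Phi}=\sum_jc_j'\Psi(a_j)=\mu M(T)+O(h^4).
\]
It remains to bound $\av{fG}$ for $G=K\Phi-\Phi\ge0$. We claim that for each fixed $\gamma\in\Gamma$,
\begin{equation}\label{eq:gain}
\av{e_\gamma G;D^k}\le Ch^{k+2}\qquad(k=0,1,2).
\end{equation}
By \eqref{eq:sandwich} it suffices to prove this with the nonnegative function $s\Phi$ in place of $G$. The case $k=0$ is then Lemma~\ref{lem:parts}.

For $k=2$, let $U_j$ be the average of $\varphi_j(J_{i_1})\varphi_j(J_{i_2})$ over $i_1\ne i_2$. Then $(Y_j-y_j)^2\le(1-1/q)U_j+1/q$. As $1/q\le h^2$, this gives $D^2\le2(1-1/q)\sum_jU_j+Ch^2$. By \eqref{eq:basic} and Lemma~\ref{lem:parts} with $i=2$ and $k=4$,
\[
\av{e_\gamma s\Phi;U_j}=\frac{(\omega^{q-2}d_j^2e_\gamma s\,\Phi)(0)}{(\omega^q\Phi)(0)}=O(h^4).
\]
This proves \eqref{eq:gain} for $k=2$. The case $k=1$ follows by Cauchy--Schwarz.

Lemma~\ref{lem:parts} and \eqref{eq:gain} give $|\av{rG}|\le C\|r\|h^{k+2}$ for $r\in\idm^k$ and $k\le2$. As $f-f(z)\in\idm$, we obtain $|\av{fG}|\le C(f(z)h^2+h^3)$.

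If $\Gamma=\Z^n$, then $\RR$ is the ring of Laurent polynomials in the $e_{b_i}$, and so $f-f(z)-\sum_i\partial_if(z)\Delta_i\in\idm^2$. This is the only use of rationality. It gives
\[
|\av{fG}|\le C\big(f(z)h^2+|\nabla f(z)|h^3+h^4\big).
\]
For small $\kappa$ we have $0\le f(z-\kappa\nabla f(z))\le f(z)-\frac\kappa2|\nabla f(z)|^2$. Hence $|\nabla f(z)|h^3\le Cf(z)h^2+h^4$, which finishes the proof.
\end{proof}

\subsubsection{Convexity to a Cauchy--Schwarz Inequality}
The functional $M$ need not be nonnegative on all squares. However, convexity of $\log\Phi$ gives the one consequence of that property that we need. Let $m\in\R^n$ have coordinates $M(x_i)$, so that $|m|\le Ch$. Define the centered functional $\overline M(P)=M(P(\cdot-m))$.

\begin{lemma}\label{lem:cs}
We have $\overline M(1)=1$ and $\overline M(x_i)=0$. For all unit vectors $v$ and all $i,j$,
\[
0\le\overline M\big((v\cdot x)^2\big)\le Ch^2,\qquad
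\big|\overline M\big((v\cdot x)x_ix_j\big)\big|\le Ch^2\Big(\overline M\big((v\cdot x)^2\big)+h^4\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The identities hold by definition, and the bound $Ch^2$ follows from Lemma~\ref{lem:taylor}. Let $P(x)=v\cdot(x-m)$, and consider the bounded function $\theta=v\cdot(\nabla\log\Phi-m)$. Then
\[
P(\partial)\Phi=\theta\Phi,\qquad P(\partial)^2\Phi=(\theta^2+\partial_v^2\log\Phi)\Phi\ge\theta^2\Phi .
\]
Hence $\mu M(P^2)\ge\av{K(\theta^2\Phi)}\ge0$.

For $|\alpha|\le2$ we have $\mu M(x^\alpha P)=\av{\Delta^\alpha K_\alpha(\theta\Phi)}$. By Lemma~\ref{lem:parts} and \eqref{eq:compare}, its absolute value is at most a constant times a fixed finite sum of terms $\av{e_\gamma K(|\theta|\Phi);D^{|\alpha|}}$. Pointwise, $(K(|\theta|\Phi))^2\le K(\theta^2\Phi)\,K\Phi\le C\Phi\,K(\theta^2\Phi)$. So Cauchy--Schwarz bounds each term by $Ch^{|\alpha|}\av{e_\gamma K(\theta^2\Phi)}^{1/2}$.

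Now apply Lemma~\ref{lem:shift} with $\eta=\eta_0$, for which $\pi\le Ch^4$ by Markov's inequality. We get
\[
|M(x^\alpha P)|\le Ch^{|\alpha|}\big(M(P^2)+h^4\big)^{1/2}.
\]
Expanding $(x_i-m_i)(x_j-m_j)$ and using $|m|\le Ch$ finishes the proof.
\end{proof}

These inequalities suffice for polynomials that are nonnegative up to fourth order. The elementary proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:cubic}
Let $P$ have degree at most three and coefficients bounded by $C_0$, and suppose that $P(x)+C_0|x|^4\ge0$ on $\R^n$. Then $\overline M(P)\ge\frac12P(0)-Ch^4$, where $C$ depends only on $n$, $C_0$ and the constant in Lemma~\ref{lem:cs}.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
For some $C_1$ we have $T(x)+C_1|x|^4\ge0$ on $\R^n$. For $|x|\le\rho$ this holds because $f(z+x)\ge0$, and for $|x|>\rho$ because $T$ has bounded coefficients. Put $P(x)=T(m+x)+8C_1|m|^4$. Then $P(x)+8C_1|x|^4\ge0$, and in particular $P(0)\ge0$. Lemma~\ref{lem:cubic} gives
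\[
M(T)=\overline M(P)-8C_1|m|^4\ge\tfrac12P(0)-Ch^4 .
\]
Moreover,
\[
f(z)\le P(-m)\le P(-m)+P(m)+8C_1|m|^4\le2P(0)+Ch^2 .
\]
By Lemma~\ref{lem:taylor}, $L(f)\ge(\frac12-Ch^2)P(0)-Ch^\nu$. This proves the claim when $Ch^2\le\frac12$. Otherwise $h\ge\kappa$, and the claim follows from $|L(f)|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $p\ge8$. Apply Proposition~\ref{prop:moment} to the function $F'$ of Lemma~\ref{lem:split}. By Lemma~\ref{lem:round} with $\bar y=Y'$, the corresponding $h$ satisfies
\[
h^4\le C\,\E\big[\,|Y-Y'|^4\bigm|\text{first }p-q\text{ letters}\,\big]+Cq^{-2}.
\]
Thus $\E h^4\le Cp^{-2}$, and $L_{F,p}(f)\ge-C\,\E h^\nu\ge-Cp^{-\nu/2}$. Theorem~\ref{thm:dual} completes the proof.
\end{proof}

\begin{remark}
If $f$ is only assumed nonnegative on $\X$, the proof of Lemma~\ref{lem:taylor} still gives $L(f)=\mu f(z+m)+O(h^2)$. Here $z+m\in\X$, since $m$ is an average of values of $\nabla\log\Phi$. This yields the baseline $\eps_p=O(1/p)$ in all cases, and with it Theorem~\ref{thm:old}.
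\end{remark}

\subsection{Irregular Minimizers to Lower Bounds}
Assume the hypotheses of Theorem~\ref{thm:main}(b), with $f^*=0$. Take a minimizer $z$ that is not regular as base point. Fix a nonzero $v\in V$ with $v^\top\nabla^2f(z)v\le0$. Note that $g\cdot v=0$, because $g\in W$. We first show that $\X$ has chords in direction $v$ on which $g\cdot(x-z)$ is much smaller than the length of the chord.

\begin{lemma}\label{lem:chord}
There is $\alpha>0$ such that for all small $t>0$, some $x\in\X$ satisfies $x+tv\in\X$ and $g\cdot(x-z)\le Ct^{1+\alpha}$.
\end{lemma}

\begin{proof}
For $u\in\X-\X$ let
\[
\theta(u)=\min\{g\cdot(x-z)+g\cdot(x'-z):\ x,x'\in\X,\ x'-x=u\},
\]
and put $\theta=+\infty$ elsewhere. This function is convex and nonnegative, and $\theta(0)=0$. Its domain is symmetric, so it contains $0$ in its relative interior. If $\xi\in\partial\theta(0)$, then taking $x=z$ or $x'=z$ shows that $\xi\in W$. By (F2), $\theta'(0;v)=0$, that is, $\theta(tv)=o(t)$. Since $\X$ is compact and analytic, (F3) applies to $t\mapsto\theta(tv)$. Hence $\theta(tv)\le Ct^{1+\alpha}$ for some $\alpha>0$.
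\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By monotonicity it suffices to treat large $p$. Write $\omega^pf=\sum_\gamma r_\gamma e_\gamma$. Then $\sum|r_\gamma|\le C$, $\sum r_\gamma=0$ and $\sum r_\gamma\gamma=g$, and all exponents satisfy $|\gamma|\le Cp$. Consequently the function
\[
H(s)=\sum_\gamma r_\gamma(v\cdot\gamma-s)_+
\]
vanishes for $|s|\ge Cp$. Integrating term by term, for $t>0$,
\[
\int_\R H(s)e^{ts}\,ds=t^{-2}\,\omega(z+tv)^pf(z+tv).
\]
Letting $t\to0$ gives $\int H=\frac12v^\top\nabla^2f(z)v\le0$. By hypothesis, $t\mapsto f(z+tv)$ vanishes at $0$ to a finite order $k$. Taking $t=1/p$ therefore gives $\int|H|\ge\kappa p^{2-k}$. The negative part of $H$ carries at least half of this integral. So there is $s$ with $|s|\le Cp$ and $H(s)\le-\kappa p^{1-k}$.

Now put $t=p^{-k/\alpha}$ and $\tau=tp^{-k-2}$, and let $x$ be given by Lemma~\ref{lem:chord}. Define
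\[
\chi(\beta)=(x-z)\cdot\beta+t\,(v\cdot\beta-s)_+,\qquad F(\beta)=\exp\big(z\cdot\beta+\tau\chi(\beta)\big).
\]
The two slopes of $\log F$ are $z+\tau(x-z)$ and $z+\tau(x+tv-z)$. Both lie in $\X$, so $F$ is admissible. On $E_{p+1}$ we have $|\chi|\le Cp$. Hence $\Lambda_F(\omega^p)\le C$, and
\[
\Lambda_F(\omega^pf)=\sum_\gamma r_\gamma e^{\tau\chi(\gamma)}=\tau\big(g\cdot(x-z)+tH(s)\big)+O(\tau^2p^2)\le\tau t\big(Cp^{-k}-\kappa p^{1-k}\big).
\]
By Theorem~\ref{thm:dual}, $\eps_p\ge\kappa\,\tau t\,p^{1-k}$ for large $p$. The right side is a constant times a fixed negative power of $p$.
\end{proof}

All parts of Theorem~\ref{thm:main} are now proved.

\section{Discussion and Future Work}
The level in the Conditional SAGE Positivstellensatz depends strongly on the behavior of $f$ and $\X$ at the minimizers. Under the assumptions of Theorem~\ref{thm:main}(b) there is a gap: the level is either $O(\log(1/\delta))$ or at least a power of $1/\delta$, and regularity decides which. Unlike the usual second-order sufficient condition, regularity gains nothing from the curvature of a smooth boundary. For example, on a ball, a minimizer at which $f$ has negative curvature in a tangent direction is not regular, even if $f$ grows quadratically away from it along the sphere.

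Several questions remain. The constants in Theorem~\ref{thm:main}(a) come from a compactness argument and are not explicit. One would like to express the best $\kappa$ in terms of the data. For a given irrational exponent set, the best power in Theorem~\ref{thm:main}(c) is at least $3/2$, and the proof of Theorem~\ref{thm:sharp}(b) suggests that it is governed by Diophantine approximation. Finally, compactness of $\X$ keeps the weights $y_j(z)$ away from zero, and an extension to unbounded sets would have to do without this.

\begin{thebibliography}{99}
\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889, 2022.
\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \textit{FOCS}, 2011.
\bibitem{BSS} S.~Burgdorf, C.~Scheiderer and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \textit{Comment. Math. Helv.} 87, 2012.
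\bibitem{CS} V.~Chandrasekaran and P.~Shah. Relative entropy relaxations for signomial optimization. \textit{SIAM J. Optim.} 26, 2016.
\bibitem{dKLS} E.~de Klerk, M.~Laurent and Z.~Sun. An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. arXiv:1407.2108, 2014.
\bibitem{DF} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \textit{Ann. Probab.} 8, 1980.
\bibitem{DM} M.~Dressler and R.~Murray. Algebraic perspectives on signomial optimization. arXiv:2107.00345, 2021.
\bibitem{FP} C.~Fefferman and D.~H.~Phong. On positivity of pseudo-differential operators. \textit{Proc. Natl. Acad. Sci. USA} 75, 1978.
\bibitem{Han} D.~Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. \textit{Pacific J. Math.} 132, 1988.
\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C.~Vera and L.~F.~Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.
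\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{MRTV} P.~Moustrou, C.~Riener, T.~Theobald and H.~Verdure. Symmetric SAGE and SONC forms, exactness and quantitative gaps. arXiv:2312.10500, 2023.
\bibitem{MCW} R.~Murray, V.~Chandrasekaran and A.~Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. \textit{Math. Program. Comput.} 13, 2021.
\bibitem{Nie} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \textit{Math. Program.} 146, 2014.
\bibitem{PR} V.~Powers and B.~Reznick. A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. \textit{J. Pure Appl. Algebra} 164, 2001.
\bibitem{Rob} S.~M.~Robinson. Strongly regular generalized equations. \textit{Math. Oper. Res.} 5, 1980.
\bibitem{Roc} R.~T.~Rockafellar. \textit{Convex Analysis}. Princeton University Press, 1970.
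\bibitem{TB} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \textit{Bull. Amer. Math. Soc.} 15, 1986.
\bibitem{WJYP} A.~H.~Wang, P.~Jaini, Y.~Yu and P.~Poupart. A Positivstellensatz for Conditional SAGE signomials. arXiv:2003.03731, 2020, revised 2026.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cubic}}]
Dividing $P$ by $C_0$, we may assume $C_0=1$. Let $P_0,\dots,P_3$ be the homogeneous parts of $P$. The hypothesis at $x$ and at $-x$ gives
\[
|(P_1+P_3)(x)|\le P_0+P_2(x)+|x|^4 .
\]
The right side is nonnegative along every ray, so $P_0\ge0$ and $P_2(x)\ge-2\sqrt{P_0}\,|x|^2$. From $6P_3(x)=(P_1+P_3)(2x)-2(P_1+P_3)(x)$ we also get
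\[
|P_3(x)|\le\tfrac12P_0+P_2(x)+3|x|^4 .
\]
Put $\tau=\sqrt{P_0}+h^2$ and $Q(x)=P_2(x)+3\tau|x|^2\ge\tau|x|^2$. Then $|P_3(x)|\le\tau^2+Q(x)+3|x|^4$. For a unit vector $v$, apply this at $x=tv$ with $t^2=Q(v)\ge\tau$. The result is $|P_3(v)|\le5\sqrt{Q(v)}$.

Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $Q$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le C$. On the unit sphere of the span of $v_1,\dots,v_k$ we have $|P_3|\le5\sqrt{\lambda_k}$. So in these coordinates, each monomial of $P_3$ whose largest index is $k$ has coefficient at most $C\sqrt{\lambda_k}$ in absolute value. Therefore
\[
P_3(x)=\sum_k\sqrt{\lambda_k}\,(v_k\cdot x)\,Q_k(x),
\]
where the $Q_k$ are quadratic forms with bounded coefficients. Put $\sigma_k=\overline M((v_k\cdot x)^2)$. By Lemma~\ref{lem:cs},
\[
|\overline M(P_3)|\le\sum_kCh^2\sqrt{\lambda_k(\sigma_k+h^4)}\le\sum_k\lambda_k\sigma_k+Ch^4=\overline M(Q)+Ch^4 .
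\]
Since $\overline M(P_1)=0$, we conclude that
\[
\overline M(P)\ge P_0-3\tau\,\overline M(|x|^2)-Ch^4\ge P_0-C\sqrt{P_0}\,h^2-Ch^4\ge\tfrac12P_0-Ch^4 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}(a)}]
Assume $f^*=0$, and let $B$ be the convex hull of $E_{p+1}$.

Suppose first that the set of minimizers is not convex. As it is closed, there are minimizers $z\pm v$ with $f(z)>0$. Put
\[
F(\beta)=e^{\beta\cdot z}\big(2\cosh(\beta\cdot v)-\tau\big),\qquad\tau=\min_{\beta\in B}e^{-|\beta\cdot v|}\ge e^{-C(p+1)} .
\]
Where $\tau\le e^{-|b|}$, the function $G(b)=2\cosh b-\tau$ is positive and satisfies $GG''-G'^2=4-2\tau\cosh b>0$ and $|G'|\le G$. So $\log F$ is convex on $B$, with gradient in the segment $[z-v,z+v]\subset\X$. Thus $F$ is admissible on $B$. We have $\Lambda_F(w^pf)=-\tau w(z)^pf(z)$ and $\Lambda_F(w^p)\le2(\max_\X w)^p$. Theorem~\ref{thm:dual} gives the bound.

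Suppose next that $z$ is an interior minimizer and $f(z')<0$. Put $F(\beta)=e^{\beta\cdot z}+\tau e^{\beta\cdot z'}$. Then $\log F$ is convex, and its gradient lies within $\tau e^{\beta\cdot(z'-z)}|z'-z|$ of $z$. So $F$ is admissible on $B$ for $\tau=e^{-C(p+1)}$ with $C$ large. Hence
\[
\eps_p\ge\frac{\tau w(z')^p\,|f(z')|}{w(z)^p+\tau w(z')^p}\ge\kappa e^{-Cp}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}(b)}]
The signomial $f$ is the remainder of the cubic Taylor expansion of $u^\theta$ at $u=1$, evaluated at $u=e^x$. The fourth derivative of $u^\theta$ is positive. So $f(x)>0$ for $x\ne0$, and $f(x)=O(x^4)$ near $0$. Let $\omega=w/5$. We first show that for $\xi>0$ and $0<t\le\min(\xi,p^{-1/2},1/3)$,
\begin{equation}\label{eq:osc}
\eps_p\ge\kappa\,(t/\xi)^2\,|\omega(i\xi)|^p\,|f(i\xi)|-Ct^4 .
\end{equation}
Put $b=t(\beta-p\,\omega'(0))$, $F_0=\cosh2b+\cosh b$, and
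\[
F(\beta)=F_0+\tfrac1{30}(t/\xi)^2\cos(\xi\beta+\vartheta).
\]
Let primes on $F$ and $F_0$ denote derivatives in $b$. The cosine term and its first two derivatives in $b$ have size at most $1/30$. Expanding in exponentials gives $F_0F_0''-F_0'^2\ge\frac12\cosh3b$, while $F_0+F_0''+2|F_0'|\le13\cosh2b$. Hence
\[
FF''-F'^2\ge\tfrac12\cosh3b-\tfrac{13}{30}\cosh2b-\tfrac2{900}>0 .
\]
Also $F\ge1$ and $|F'|\le3F$. As $3t\le1$, the function $F$ is admissible for $\X=[-1,1]$.

For any signomial $r$ and complex $\zeta$, the function $e^{\zeta\beta}$ pairs with $r$ to give $r(\zeta)$. For real $|\zeta|\le2t$ we have $e^{-\zeta p\omega'(0)}\omega(\zeta)^p\le e^{Cp\zeta^2}\le C$. Thus $1\le\Lambda_F(\omega^p)\le C$, and $F_0$ contributes $O(t^4)$ to $\Lambda_F(\omega^pf)$. For a suitable phase $\vartheta$, the cosine term contributes $-\frac1{30}(t/\xi)^2|\omega(i\xi)|^p|f(i\xi)|$. Now \eqref{eq:osc} follows from Theorem~\ref{thm:dual}.

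If $\theta=4$, then $f=(e^x-1)^4$. Take $\xi=p^{-1/2}$ and $t=\sigma\xi$ with $0<\sigma\le1/3$. For large $p$ we have $|\omega(i\xi)|^p\ge(1-C\xi^2)^p\ge\kappa$ and $|f(i\xi)|\ge\kappa\xi^4$. Then \eqref{eq:osc} gives $\eps_p\ge(\kappa\sigma^2-C\sigma^4)p^{-2}$. A small fixed $\sigma$ proves the claim for large $p$, and monotonicity extends it to all $p\ge1$.

Let $\theta$ be a Liouville number, and fix $N>2$. There are arbitrarily large integers $k$ such that the distance $\eta$ from $k\theta$ to $\Z$ satisfies $0<\eta\le k^{-N}$. Take $\xi=2\pi k$, $t=\eta$ and $p=\lfloor\eta^{-2}\rfloor$. Then $f(i\xi)=e^{2\pi ik\theta}-1$ and $\omega(i\xi)=(4+e^{2\pi ik\theta})/5$. So $|f(i\xi)|\ge\kappa\eta$ and $|\omega(i\xi)|^p\ge(1-C\eta^2)^p\ge\kappa$. For large $k$, \eqref{eq:osc} gives
\[
\eps_p\ge\kappa\eta^{3+2/N}-C\eta^4\ge\kappa p^{-3/2-1/N}.
\]
Since $N$ is arbitrary, the claim follows.
\end{proof}

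\end{document}
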